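# A Sharp Gap Theorem for Nested Counterfactual Identification from Arbitrary Surrogate Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Observations and experiments determine some counterfactual probabilities and leave others open. Complete algorithms, such as ctfID of Correa, Lee and Bareinboim, tell the two cases apart. Their failure shows that two models fit the same data and disagree on the query, but not by how much. In this paper, we prove that the disagreement can always be made large. Consider a nested counterfactual probability with $k$ outcome events, conditioned on any conjunction of factual or counterfactual evidence. We show that if it is not identifiable, then one collection of strictly positive input distributions is compatible with every value in $[\zeta,\,2^{1-k}-\zeta]$, where $\zeta>0$ is as small as we like. The constant $2^{1-k}$ is optimal for every $k$, and it does not depend on the diagram, the experiments, the depth of nesting or the evidence. For a single outcome this is a zero–one law: the query is identifiable, or its sharp bounds can be arbitrarily close to vacuous. The same law holds in total variation for joint counterfactual distributions. A polynomial-time algorithm decides which case holds, also for experiments that are run at selected treatment values or act on individual edges.

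## 1 Introduction

Many questions of attribution concern what would have happened under conditions that never obtained. Would this patient have recovered without the drug? How much of a wage gap would remain if one channel of influence were closed? Structural causal models (SCMs) give such questions a precise meaning [12], but the analyst rarely knows the model. What is available is a causal diagram and data from a few observational and experimental regimes.

Whether these inputs determine the answer is the identification problem. For causal effects, complete solutions are known from observations [3, 15] and from arbitrary collections of experiments [4, 5, 6]. For counterfactuals, Shpitser and Pearl [16] treated the case in which every experiment is available. Correa, Lee and Bareinboim [1] treated nested and conditional counterfactuals from arbitrary collections of experiments, and their main theorem is the completeness of the algorithm ctfID. Later work allows physically realizable counterfactual data [13, 14] and diagrams known only up to Markov equivalence [11].

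These completeness theorems are qualitative. They leave open that a non-identifiable query might always be determined to within $0.01$, which for most purposes would be as good as identification. The literature on partial identification computes bounds for given data [2, 9, 17, 19], studies when they are narrow [7], and selects experiments that narrow them [10]. To our knowledge, it gives no general lower bound on the ambiguity that non-identifiability entails.

As an example, take a treatment $W$, an outcome $Y$ and covariates $V_1,\dots,V_m$, with edges

$$W\to Y,\qquad V_i\to W,\qquad W\leftrightarrow V_i\leftrightarrow Y\qquad(1\le i\le m).\tag{1}$$

Suppose that the $i$-th experiment controls every covariate except $V_i$. The effect $P(Y_w=y)$ is not identifiable. Still, each experiment removes all but one source of confounding, and one might hope that together they always confine the effect to a short interval. They do not. For every $m$, there are strictly positive data under which every value between $0.01$ and $0.99$ remains possible.

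Our goal is to show that this behavior is universal. Our contributions are the following.

1. Using a normal form for nested events (Section 2), we construct explicit positive models that hide one bit from all available experiments at once (Section 3).
2. We prove that a non-identifiable marginal query with $k$ outcome events has worst-case ambiguity at least $2^{1-k}$, and that this constant is optimal (Section 3).
3. We prove the same bound for conditional queries, with no loss for the evidence, and derive the zero–one laws (Section 4). Our main result is Theorem 3.

Where the text gives a proof outline, the full proof is in the appendices.

### 1.1 Preliminaries

A causal diagram $\mathcal G$ has a finite vertex set $\mathbf V$, acyclic directed edges, and bidirected edges. We fix a topological order. Each variable $V$ has a finite domain $\mathfrak X_V$ and a set of parents $\mathrm{Pa}(V)$, which excludes $V$. The subgraph induced by $\mathbf T$ is $\mathcal G[\mathbf T]$, and its *c-components* are its connected components under bidirected edges.

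An SCM compatible with $\mathcal G$ has mutually independent exogenous variables and one mechanism for each $V$. Two mechanisms may read the same exogenous variable only if their variables are joined by a bidirected edge. Mechanisms may ignore arguments, so adding unused arguments makes a compatible model induce $\mathcal G$ exactly. An exogenous variable is *private* to $V$ if only $V$ reads it. It *lies on* $V\leftrightarrow W$ if only $V$ and $W$ read it.

We call an assignment to $\mathrm{Pa}(V)$ a *row*, and regard the mechanism of $V$ as a random function $f_V$ from rows to $\mathfrak X_V$. Bits are added modulo 2, except in Eq. (7).

## 2 SCMs and Nested Counterfactual Events

### 2.1 Nested Counterfactuals as Terms

A *term of sort $V$* is either a *constant* in $\mathfrak X_V$ or an *application* $f_V(t_U:U\in\mathrm{Pa}(V))$, where each $t_U$ is a term of sort $U$. In an SCM, every term is a random variable.

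Every nested counterfactual unfolds into a term. For instance, if $X\to M\to Y$ and $X\to Y$, then $Y_{x',M_x}=f_Y(x',f_M(x))$. Unfolding takes polynomial time when repeated subterms are stored once.

An *atom* is an equation $t=c$ between an application and a constant of the same sort. An *event* is a finite conjunction of atoms. The next definition merges the terms that an event forces to be equal, as the counterfactual graphs of [16] do.

**Definition 1 (Cells and names).** Let $\Lambda$ be an event. The *name* of a constant is the constant itself. Process the variables $V$ in topological order as follows.

- The *cell* of a subterm $t=f_V(t_U)_U$ of $\Lambda$ is the term $f_V(\operatorname{name}t_U)_U$.
- A cell is *pinned to $c$* if it is the cell of $t$ for some atom $t=c$ of $\Lambda$. We then also call it the cell of that atom. A cell that is not pinned is *free*.
- If some cell is pinned to two constants, stop and call $\Lambda$ *contradictory*.
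- The name of a pinned cell is its pin, and the name of a free cell is the cell itself. A subterm has the name of its cell.

For example, take $X\to Y$ and the event $X=x\wedge Y=y\wedge Y_x=y'$. Both $Y$ and $Y_x$ have the cell $f_Y(x)$, so the event is contradictory unless $y=y'$.

**Lemma 1.** *A contradictory event never holds. Any other event $\Lambda$ holds if and only if every pinned cell evaluates to its pin, and then every subterm of $\Lambda$ has the same value as its name. Moreover, every free cell is an argument of another cell.*

*Proof.* Suppose that the atoms of sorts before $V$ hold and that the subterms of those sorts agree with their names. Then each application of sort $V$ agrees with its cell. So the atoms of sort $V$ hold exactly when the pinned cells of sort $V$ take their pins, and in that case the subterms of sort $V$ agree with their names. Induction gives the first two statements.

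A subterm whose cell is free is not the left side of an atom. It is therefore an argument of a larger subterm, whose cell has the free cell as an argument. ∎

For each free cell $n$ we fix a cell $\operatorname{succ}(n)$ that has $n$ as an argument. Iterating $\operatorname{succ}$ leads to a pinned cell.

### 2.2 Tools for Factorizing Events

**Definition 2 (Districts and blocks).** Let $\Lambda$ be non-contradictory, and let $\mathbf V(\Lambda)$ be the set of sorts of its cells. The *districts* of $\Lambda$ are the c-components of $\mathcal G[\mathbf V(\Lambda)]$. Write $U\Rightarrow V$ if a free cell of sort $U$ is an argument of a cell of sort $V$. The *blocks* of $\Lambda$ are the connected components of $\mathbf V(\Lambda)$ under the links $\leftrightarrow$ and $\Rightarrow$, with directions ignored. The cells of a district or block are those whose sorts belong to it.

The following is the counterfactual factorization of [1] in this notation.

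**Lemma 2.** *We have $P(\Lambda)=\prod_{\mathbf B}P(\mathbf B)$, the product being over blocks, where*

$$P(\mathbf B)=\sum_{\alpha}\ \prod_{\mathbf S\subseteq\mathbf B}q_{\mathbf S}(\alpha),\qquad q_{\mathbf S}(\alpha)=P\Big(\bigwedge_{n=f_V(\mathbf a)\text{ a cell of }\mathbf S}f_V(\alpha(\mathbf a))=\alpha(\operatorname{name}n)\Big).\tag{2}$$

*Here $\mathbf S$ ranges over districts, and $\alpha$ assigns values to the free cells of $\mathbf B$ and fixes constants.*

*Proof.* Assign values $\alpha$ to all free cells. By induction along the topological order, the equations in (2), taken over all cells, say that the free cells take the values $\alpha$ and the pinned cells take their pins. By Lemma 1, these events partition $\Lambda$. Different districts read disjoint sets of exogenous variables, so each event has probability $\prod_{\mathbf S}q_{\mathbf S}(\alpha)$. Finally, $q_{\mathbf S}$ involves only free cells of the block containing $\mathbf S$. ∎

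## 3 Approximate Identification from Observations and Experiments

We allow a wider class of inputs than [1].

**Definition 3 (Experiment).** An experiment $E$ specifies a set $\mathbf A\subseteq\mathbf V$ of variables, each of which is evaluated once and recorded. For each edge $U\to V$ with $V\in\mathbf A$, it also specifies the *source* from which $V$ receives that input. A source is one of the following:

- the variable $U$ itself, which requires $U\in\mathbf A$;
- a constant of sort $U$;
- a *dial*, which is a parameter ranging over $\mathfrak X_U$ and may feed several edges.

The experiment supplies the joint law of $\mathbf A$ for every setting of its dials. Its diagram $\mathcal G_E$ is $\mathcal G[\mathbf A]$ without the directed edges fed by constants or dials. A *design* is a collection of $m$ experiments, and the laws they supply are the *data*.

The family $\{P_{\mathbf z}(\mathbf V)\}_{\mathbf z}$ used in [1] has $\mathbf A=\mathbf V\setminus\mathbf Z$ and one dial for each member of $\mathbf Z$. Constants describe trials run only at selected treatment values. A dial on an edge whose tail is still recorded describes counterfactual randomization [13].

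A *query* is $\psi=P(\gamma\mid\delta)$, where $\gamma$ is an event with $k\ge1$ atoms and $\delta$ is a non-contradictory event, possibly empty. A model is *admissible* if it is compatible with $\mathcal G$, its data are strictly positive, and $P(\delta)>0$. Positivity is needed for identification formulas to be sound [4].

**Definition 4 (Width).** The *width* $w(\psi)$ is the supremum of $|\psi(\mathcal M)-\psi(\mathcal M')|$ over pairs of admissible models with the same data. The query is *identifiable* if $w(\psi)=0$. It *spans* $[0,u]$ if for every $\zeta>0$ there is a family of admissible models with common data on which $\psi$ takes every value in $[\zeta,u-\zeta]$. In that case $w(\psi)\ge u$.

Non-parametric identification asks for one formula that is valid on all finite domains, so a counterexample is free to choose its domains. Ours work on all domains above an explicit size. Let $s$ be the number of distinct terms in the query and the design, counting subterms and constants. We call the domains *ample* if

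$$|\mathfrak X_V|\ge(2s+1)\,2^{m+3}\quad\text{for all }V.$$

Some size condition is necessary for the criterion below. For instance, a binary $X$ satisfies the extra identity $P(Y_x=y,X=x')=P(Y_x=y)-P(Y=y,X=x)$.

We now describe the factors that an experiment determines. Let $\mathbf S\subseteq\mathbf A$ be connected by bidirected edges. Start from $\mathbf T=\mathbf A$. Alternately replace $\mathbf T$ by the ancestors of $\mathbf S$ in $\mathcal G_E[\mathbf T]$ (including $\mathbf S$), and by the c-component of $\mathcal G_E[\mathbf T]$ containing $\mathbf S$. The set at which this stabilizes is the *hull* of $\mathbf S$ in $E$.

**Definition 5 (Resolved district).** An experiment $E$ *matches* a district $\mathbf S$ if $\mathbf S\subseteq\mathbf A$, each $V\in\mathbf S$ has exactly one cell $n_V$, and the following requirements define a single-valued function $\varphi$:

$$\varphi(V)=\operatorname{name}n_V,\qquad \varphi(\text{source of }U\to V)=\text{the }U\text{-argument of }n_V,\qquad\varphi(c)=c.$$

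Here $V\in\mathbf S$, $U\in\mathrm{Pa}(V)$, and $c$ is any constant. The district is *resolved* if some experiment of the design matches it and has hull $\mathbf S$.

**Lemma 3.** *If $\mathbf S$ is resolved, then $q_{\mathbf S}$ is computable from the data.*

*Proof.* With its dials fixed, $E$ is an SCM over $\mathbf A$ with diagram $\mathcal G_E$ and a positive law. Let $Q[\mathbf T]$ be the law of $\mathbf T$ in this SCM when all other variables are set by intervention.

We use two results of Tian and Pearl [18]. If $\mathbf T'$ is closed under ancestors in $\mathcal G_E[\mathbf T]$, then $Q[\mathbf T']$ is a marginal of $Q[\mathbf T]$. If $\mathbf T'$ is a c-component of $\mathcal G_E[\mathbf T]$, then $Q[\mathbf T']$ is a product of ratios of such marginals.

Following the construction of the hull, we obtain $Q[\mathbf S]$ for every dial setting. Give each variable or dial $z$ in the domain of $\varphi$ the value $\alpha(\varphi(z))$. At these values $Q[\mathbf S]$ equals $q_{\mathbf S}(\alpha)$. ∎

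### 3.1 Masked Models

For the converse, let $\mathbf S$ be an unresolved district of an event $\Lambda$, and let $K$ be its set of cells. We split a secret bit into shares, one for each cell of $K$. We then arrange that no available experiment ever reads all the shares, whereas the cells of $\Lambda$ almost always do.

**Shares.** Call two cells *adjacent* if their sorts are equal or joined by a bidirected edge. The set $K$ is connected under adjacency. Choose a spanning tree of $K$ and a root $n_0$. Give each tree edge an independent fair bit, read only by the sorts of its endpoints. Let $\theta$ be a further bit, private to the sort of $n_0$, with $P(\theta=1)=p$. Put

$$\xi_n=\theta\,\mathbb 1[n=n_0]+(\text{sum of the tree bits at }n),\qquad n\in K.$$

Given $\theta$, the vector $(\xi_n)$ is uniform on the vectors with sum $\theta$. Hence any proper subfamily of the shares is uniform and independent of $\theta$.

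**Guards.** Consider an experiment $E$ of the design that matches $\mathbf S$. Its hull $\mathbf F$ strictly contains $\mathbf S$. For each $V\in\mathbf F\setminus\mathbf S$ choose

- a child $\operatorname{ch}(V)$ in $\mathcal G_E[\mathbf F]$, and
- a bidirected neighbor $\operatorname{nb}(V)\in\mathbf F$ that is closer to $\mathbf S$ in bidirected distance within $\mathbf F$.

Choose $V^*\in\mathbf F\setminus\mathbf S$ with $\operatorname{nb}(V^*)\in\mathbf S$. Since $\mathbf S$ is a district of $\Lambda$,

$$V^*\notin\mathbf V(\Lambda).\tag{3}$$

A bit $R_V$, specified below, lies on each edge $V\leftrightarrow\operatorname{nb}(V)$. Each $V\in\mathbf F\setminus\mathbf S$ outputs a *guard bit*

$$L_V=\mathbb 1[V=V^*]+R_V+\sum_{U:\operatorname{nb}(U)=V}R_U+\sum_{U:\operatorname{ch}(U)=V}L_U,\tag{4}$$

where $L_U$ is read from the $U$-input of $V$. Every matching experiment has its own copy of these objects, so a variable has at most $m$ guard bits.

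**Values.** A value of $V$ is a triple consisting of a *tag*, the guard bits of $V$, and a *payload* of three bits. There are at most $2s+1$ tags of sort $V$. They include an error symbol $\bot$, the free cells of $\Lambda$ of that sort, and the constants of that sort in the query and design. Such a constant $c$ is represented by the triple $(c,0,0)$.

**Definition 6 (Masked model).** A *masked model* for $(\Lambda,\mathbf S)$ with noise $\varepsilon$ may use further independent finite *auxiliary* variables, each private or lying on a bidirected edge. Each $R_V$ equals $\beta_V$ plus an independent Bernoulli$(\varepsilon)$ bit, where $\beta_V$ is $0$ or an auxiliary bit on the same edge. On a given row, $V$ acts as follows.

1. It computes a tag from the input tags and its auxiliary variables. With probability $\varepsilon$, private noise replaces the result by a uniform tag.
2. It computes its guard bits by (4).
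3. It *arms* a cell $n\in K$ of sort $V$ if the input tags are the arguments of $n$, the output tag is $\operatorname{name}n$, all input guard bits are $0$, and all bits $R$ on edges at $V$ are $0$.
4. It computes a payload from its inputs, its auxiliary variables and, if it arms $n$, the share $\xi_n$. With probability $\varepsilon$, independent private noise replaces the result by a uniform payload.

**Lemma 4 (Masking).** *For $0<\varepsilon<1$, every experiment has a strictly positive law in a masked model, and the data of the design do not depend on $p$.*

*Proof.* Fix an experiment, a dial setting and a desired outcome. This fixes one row for each recorded variable. Fix the auxiliary variables too. For each copy of the guards, the linear map

$$(R_V)_V\mapsto\Big(R_V+\sum_{\operatorname{nb}(U)=V}R_U\Big)_V$$

is unitriangular when the variables are ordered by distance from $\mathbf S$. So some value of the guard noise gives all the desired guard bits. The independent replacements give the desired tags and payloads with positive probability. This proves positivity.

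Now let $E$ belong to the design. We claim that no run of $E$ arms every cell of $K$. Suppose that one does. A run evaluates each variable of $\mathbf A$ once, and an evaluation arms at most one cell. Hence $\mathbf S\subseteq\mathbf A$ and each member of $\mathbf S$ has one cell. Sending each source and each member of $\mathbf S$ to the tag of its value in this run gives a function $\varphi$ as in Definition 5. So $E$ matches $\mathbf S$ and has its own copy of the guards.

The edges $U\to\operatorname{ch}(U)$ of this copy are intact in $E$. Summing (4) over $\mathbf F\setminus\mathbf S$ therefore gives

$$\sum_{U:\operatorname{ch}(U)\in\mathbf S}L_U+\sum_{U:\operatorname{nb}(U)\in\mathbf S}R_U=1.\tag{5}$$

Arming every cell makes each summand on the left zero. This contradiction proves the claim.

Fix the dials and all exogenous variables except $\theta$ and the tree bits. Tags and guards never depend on payloads, so the set of armed cells is now fixed. By the claim it is a proper subset of $K$. The recorded values are a function of the shares of these cells, and the law of those shares does not depend on $p$. ∎

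In diagram (1), the guard of experiment $i$ has $V^*=V_i$, and (5) reads $L_W+R_{V_i}=1$. Thus $Y$ never reads its share in any of the experiments. Under $do(W=w)$ all input guard bits of $Y$ are zero, and it reads the share with probability $1-O(\varepsilon)$.

A masked model transfers to any ample domains. Choose a surjection from $\mathfrak X_V$ onto the triples under which each constant $c$ of the query and design is the only preimage of $(c,0,0)$. The new mechanism maps its inputs to triples, runs the masked mechanism, and outputs a uniform preimage chosen by private noise. The atoms of the query keep their truth values. Each recorded law is spread uniformly over the fibers, so Lemma 4 still holds.

### 3.2 The Gap for Marginal Queries

**Theorem 1 (Marginal gap).** *If $\gamma$ is contradictory or all its districts are resolved, then $P(\gamma)$ is identifiable. Otherwise, on ample domains, $P(\gamma)$ spans $[0,2^{1-k}]$.*

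*Proof outline.* The first statement follows from Lemmas 1–3. For the second, mask an unresolved district and forward the shares along $\operatorname{succ}$. At most $k$ pinned cells receive them, and the received bits sum to $\theta$. Without noise, $\gamma$ holds exactly when all these bits vanish. This is impossible if $\theta=1$ and has probability at least $2^{1-k}$ if $\theta=0$. The full proof is Appendix A with $\delta$ empty. ∎

The constant cannot be improved, even for causal effects from observational data.

**Theorem 2 (Sharpness).** *If $P(\gamma'\mid\delta)$ is identifiable for every proper subconjunction $\gamma'$ of $\gamma$, then $w(P(\gamma\mid\delta))\le2^{1-k}$. For every $k\ge1$, some query with $k$ atoms has width exactly $2^{1-k}$ on ample domains.*

*Proof.* Take two admissible models with the same data. Let $\Delta:\{0,1\}^k\to\mathbb R$ be the difference between their laws, given $\delta$, of the truth values of the $k$ atoms. By hypothesis, $\sum_{b\ge a}\Delta(b)=0$ for all $a\ne\mathbf 1$. Möbius inversion gives $\Delta(b)=(-1)^{k-|b|}\Delta(\mathbf 1)$. Since $\sum_b|\Delta(b)|\le2$, we get $|\Delta(\mathbf 1)|\le2^{1-k}$.

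For the second statement, take the diagram $X\leftrightarrow Y_1\leftrightarrow\cdots\leftrightarrow Y_k$ with the single directed edge $X\to Y_k$. Let the data be observational and the query be $P_x(y_1,\dots,y_k)$. The hull of the district $\{Y_1,\dots,Y_k\}$ contains $X$, so Theorem 1 gives the lower bound.

A district of a proper subconjunction is a segment of the path that omits $Y_1$ or $Y_k$. If it omits $Y_k$, it has no further ancestors. Otherwise its only further ancestor is $X$, which has no bidirected edge to it. In both cases it is matched and is its own hull. So the upper bound applies. ∎

## 4 Approximate Identification of Conditional Counterfactuals

Write $\Gamma=\gamma\wedge\delta$, so that $\psi=P(\Gamma)/P(\delta)$. Theorem 1 does not suffice for this ratio. Its bound for $P(\Gamma)$ decays with the amount of evidence, and unresolved factors may cancel.

The obstruction may also lie in the denominator alone. With $X\to Y$, $X\leftrightarrow Y$ and observational data, the query

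$$P(X=x\mid Y_x=y)=P(X=x,Y=y)/P(Y_x=y)$$

has an identifiable numerator and a non-identifiable denominator.

We first compare the two normal forms. Until the algorithm is stated, $\Gamma$ is assumed non-contradictory.

**Lemma 5.** *There is a map $\pi$ from $\delta$-cells to $\Gamma$-cells that sends the $\delta$-cell of each subterm of $\delta$ to its $\Gamma$-cell, and a map $\nu$ that does the same for names. They satisfy*

$$\nu(c)=c,\qquad\pi(f_V(\mathbf a))=f_V(\nu(\mathbf a)),\qquad\nu(\operatorname{name}_\delta n)=\operatorname{name}_\Gamma\pi(n).$$

*Proof.* Use induction on the sort. Given $\nu$ on earlier sorts, the second equation defines $\pi$ on sort $V$, and Definition 1 gives the stated property. An atom that pins $n$ in $\delta$ pins $\pi(n)$ to the same constant in $\Gamma$, so the third equation holds for pinned $n$. For free $n$ it defines $\nu(n)$. ∎

**Definition 7 (Targets and shared blocks).** A *target* is a pinned $\Gamma$-cell that is not the $\Gamma$-cell of an atom of $\delta$. There are at most $k$ targets. A block is *shared* if it is a block of both $\delta$ and $\Gamma$, with the same cells and pins.

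**Lemma 6.** *Suppose that a block of $\Gamma$ contains an unresolved district and exactly $r\ge1$ targets. Then, on ample domains, $\psi$ spans $[0,2^{1-r}]$.*

*Proof outline.* Forward the shares as in Theorem 1, and add masks along a path from the district to a target, so that the evidence is possible for both values of $\theta$. Given the evidence, the bits at the $r$ targets alone sum to $\theta$. See Appendix A. ∎

**Lemma 7.** *Suppose that a block of $\delta$ is not shared and contains an unresolved district. Then, on ample domains, $\psi$ spans $[0,1]$.*

*Proof outline.* We give the evidence a common explanation, under which $\gamma$ fails, and a rare one, under which $\gamma$ holds. The common explanation is possible only if $\theta=0$. We choose the prior so that every mixture of the two is rarer than both. See Appendix B. ∎

These two obstructions are the only ones, which leads to the following procedure.

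> **Algorithm 1.** *Input:* a diagram, a design and a query $P(\gamma\mid\delta)$.
>
> 1. Compute the cells of $\Gamma$ and of $\delta$. If $\Gamma$ is contradictory, return $0$.
> 2. Compute the blocks of both events and discard the shared ones.
> 3. If a remaining block of either event contains an unresolved district, return Fail.
> 4. Return the product of $P(\mathbf B)$ over the remaining blocks of $\Gamma$, divided by the same product for $\delta$. Each factor is expressed by (2) and Lemma 3.

**Theorem 3 (Gap theorem).** *Algorithm 1 runs in polynomial time. Let $\psi=P(\gamma\mid\delta)$, where $\gamma$ has $k$ atoms.*

1. *If the algorithm returns an expression, it equals $\psi$ in every admissible model, on all finite domains.*
2. *If the algorithm fails, then on all ample domains $\psi$ spans $[0,2^{1-k}]$. In particular, $w(\psi)\ge2^{1-k}$.*

*The constant $2^{1-k}$ is optimal for every $k$.*

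*Proof.* Each event has at most $s$ cells. Matching is a check of equalities, and a hull takes $O(|\mathbf V|)$ graph searches. With common subexpressions stored once, the symbolic output has polynomial size. Statement 1 follows from Lemmas 1–3. Shared blocks have positive probability because $P(\delta)>0$, so they may be cancelled.

Suppose that the algorithm fails. If an unshared block of $\delta$ contains an unresolved district, Lemma 7 applies. Assume that none does. Then some unshared block $\mathbf C$ of $\Gamma$ contains an unresolved district $\mathbf S$. By Lemma 6, it suffices to show that $\mathbf C$ contains a target.

Suppose it contains none. Then all pinned cells of $\mathbf C$ lie in the image of $\pi$. By Lemma 5, a free argument of a cell in this image is again in the image. Since $\operatorname{succ}$ leads from every free cell to a pinned cell of the same block, all cells of $\mathbf C$ are in the image.

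It follows that $\mathbf S\subseteq\mathbf V(\delta)\subseteq\mathbf V(\Gamma)$, so $\mathbf S$ is also a district of $\delta$. If an experiment matches $\mathbf S$ for $\delta$ through $\varphi$, then each member of $\mathbf S$ has a single $\Gamma$-cell, and the experiment matches $\mathbf S$ for $\Gamma$ through $\nu\circ\varphi$. Hulls do not depend on the event. Hence $\mathbf S$ is unresolved for $\delta$ as well.

By our assumption, the block of $\delta$ containing $\mathbf S$ is shared. It is then a block of $\Gamma$ containing $\mathbf S$, so it equals $\mathbf C$. This contradicts the choice of $\mathbf C$ and proves statement 2. Optimality is Theorem 2. ∎

Any estimator has the same law under two models with the same data. So when the algorithm fails, every estimator has worst-case expected absolute error at least $2^{-k}$, even with unlimited samples. For $k=1$, no estimator has a better worst case than the constant guess $1/2$.

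In the next two results, the domains are assumed ample for all the terms and outcome values involved.

**Corollary 1 (Zero–one laws).** *A query with one outcome atom has width $0$ or $1$, whatever the evidence. If the joint law of applications $t_1,\dots,t_k$ given $\delta$ is not identifiable, then there are admissible models with the same data whose versions of this law are at total variation distance arbitrarily close to $1$.*

*Proof.* The first statement is Theorem 3 with $k=1$. For the second, the algorithm fails on some query $P(t_1=y_1,\dots,t_k=y_k\mid\delta)$, so Lemma 6 or Lemma 7 applies. Lemma 7 gives the conclusion directly.

In the model of Appendix A with $\varepsilon=0$, Eq. (6) shows that, given $\delta$, the main bits of the targets sum to $\theta$. This sum is a function of $(t_1,\dots,t_k)$. The laws for $p=0$ and $p=1$ therefore have disjoint supports. Continuity in $\varepsilon$ and Lemma 4 complete the proof. ∎

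Total, direct and indirect effects are contrasts of probabilities. Their width is defined as in Definition 4.

**Corollary 2 (Contrasts).** *Let $t_1,\dots,t_j$ be distinct applications of the same sort $Y$. If $P(t_1=y)$ is not identifiable, then $\sum_ia_iP(t_i=y)$ has width at least $|a_1|$, for any real coefficients $a_i$. In particular, $P(t_1=y)-P(t_2=y)$ is identifiable or has width at least $1$.*

*Proof.* Use the model of Appendix A for the event $t_1=y$, with the constants of all the $t_i$ among the tags. The cells are the applications occurring in $t_1$, and only $t_1$ is pinned. Let $\varepsilon=0$. By induction, an application of a sort before $Y$ has itself as tag if it occurs in $t_1$, and has tag $\bot$ otherwise. Hence $t_2,\dots,t_j$ have tag $\bot$. The contrast is thus $a_1$ for $p=0$ and $0$ for $p=1$. Continuity in $\varepsilon$ and Lemma 4 complete the proof. ∎

## 5 Relation with ctfID [1], gID [6] and Counterfactual Bounds

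Algorithm 1 follows the plan of ctfID and cond-ctfID [1], and we claim no novelty for that plan. For ordinary experiments, matching corresponds to their consistency condition, with summation variables treated as symbols. The hull test corresponds to their call to Identify, and shared blocks play the role of their discarded ancestral components. A merging step like Definition 1 also appears in [11, 16].

What is new is the conclusion drawn from failure. The completeness theorems of [1, 4, 5, 6, 11, 14, 16] assert a nonzero discrepancy between two models. Theorem 3 asserts a discrepancy arbitrarily close to $2^{1-k}$, between strictly positive models, and shows that no larger constant is possible. All sound and complete algorithms for the setting of Section 3 fail on the same inputs, so the bound applies to each of them.

Eq. (4) adapts the parity construction for hedges [15], and the use of a separate bit for each obstructing structure comes from the thicket construction of [6]. Kivva et al. [4] observed that the thicket argument does not survive the requirement of positivity, and gave a different proof. Here the parities serve only to control access to the shares, which are a standard additive secret sharing. This separation keeps the data positive and exactly equal while the discrepancy stays large.

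The upper bound in Theorem 2 is an elementary instance of approximate inclusion–exclusion [8]. For two-variable diagrams, the widths $1$ and $1/2$ can be read from the classical bounds of [9, 17]. Our results are consistent with $\epsilon$-identifiability [7], which obtains narrow bounds from additional conditions. Maringgele and Etesami [10] study a related worst-case width in which the observational law is held fixed.

## 6 Conclusions

We strengthened the completeness of nested counterfactual identification to a sharp gap theorem. A query with $k$ outcome atoms is identifiable or has width at least $2^{1-k}$ (Theorems 1 and 3), and this constant is attained (Theorem 2). Single outcomes and joint distributions obey zero–one laws (Corollary 1). Hence a nontrivial accuracy guarantee for a non-identifiable single-outcome query must use features of the particular data or assumptions beyond the diagram, such as small domains. We have not determined the smallest domains on which the gap holds.

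## References

[1] J. D. Correa, S. Lee and E. Bareinboim. Nested counterfactual identification from arbitrary surrogate experiments. *NeurIPS*, 2021. arXiv:2107.03190.

[2] G. Duarte, N. Finkelstein, D. Knox, J. Mummolo and I. Shpitser. An automated approach to causal inference in discrete settings. *JASA*, 2024.

[3] Y. Huang and M. Valtorta. Identifiability in causal Bayesian networks: a sound and complete algorithm. *AAAI*, 2006.

[4] Y. Kivva, E. Mokhtarian, J. Etesami and N. Kiyavash. Revisiting the general identifiability problem. *UAI*, 2022.

[5] Y. Kivva, J. Etesami and N. Kiyavash. On identifiability of conditional causal effects. *UAI*, 2023.

[6] S. Lee, J. D. Correa and E. Bareinboim. General identifiability with arbitrary surrogate experiments. *UAI*, 2019.

[7] A. Li, S. Mueller, X. Shu and J. Pearl. Epsilon-identifiability of causal quantities. arXiv:2301.12022.

[8] N. Linial and N. Nisan. Approximate inclusion–exclusion. *Combinatorica*, 1990.

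[9] C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 1990.

[10] T. Maringgele and J. Etesami. Optimal experiments for partial causal effect identification. arXiv:2605.06993, 2026.

[11] M. W. Park and S. Lee. Counterfactual identification under Markov equivalence. arXiv:2612.36892, 2026.

[12] J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2000.

[13] A. Raghavan and E. Bareinboim. Counterfactual realizability. *ICLR*, 2025.

[14] A. Raghavan and E. Bareinboim. Causal identification from counterfactual data: completeness and bounding results. *ICML*, 2026.

[15] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

[16] I. Shpitser and J. Pearl. What counterfactuals can be tested. *UAI*, 2007.

[17] J. Tian and J. Pearl. Probabilities of causation: bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 2000.

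[18] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.

[19] J. Zhang, J. Tian and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

## Appendix A: Proof of Lemma 6 and Theorem 1

Let $\mathbf C$ be the block and $\mathbf S$ its unresolved district. We specify a masked model for $(\Gamma,\mathbf S)$ in which all $\beta_V=0$. All cells in this appendix are $\Gamma$-cells.

**Tags.** The tags are the constants, the free cells and $\bot$. On input tags $\mathbf a$, the variable $V$ computes $\operatorname{name}f_V(\mathbf a)$ if $f_V(\mathbf a)$ is a cell, and $\bot$ otherwise.

**Payloads.** Call the three payload bits *main*, *odd* and *even*. Link two cells of $\mathbf C$ if they are adjacent or if one is an argument of the other. These links connect the cells of $\mathbf C$. Choose a simple path $n_0,n_1,\dots,n_l$ from the root of the shares to a target $n_l$, possibly with $l=0$.

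Introduce auxiliary fair bits $\rho_1,\dots,\rho_l$. Each $\rho_j$ is made available at both $n_{j-1}$ and $n_j$ as follows.

- If the two cells are adjacent, their sorts read $\rho_j$ directly.
- Otherwise one of them, say $a$, is a free argument of the other. Then $\rho_j$ is private to the sort of $a$. When its input tags are the arguments of $a$, that variable writes $\rho_j$ in its odd or even bit, according to the parity of $j$. The other cell reads $\rho_j$ from its input.

A cell meets at most two path edges, and their indices are consecutive, so no bit is written twice.

When the input tags are the arguments of a cell $n$ of $\mathbf C$, the main bit is

$$h_n=\xi_n\,\mathbb 1[n\text{ is armed}]+\sum_{j:\,n\in\{n_{j-1},n_j\}}\rho_j+\sum_{a:\operatorname{succ}(a)=n}h_a.$$

Here $h_a$ is read from the main bit of the corresponding input, and the first summand is absent for $n\notin K$. All other payload bits are zero.

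**The noiseless model.** Let $\varepsilon=0$, so that all bits $R$ vanish. By (3) and induction on the sort, an application in $\Gamma$ with cell $n$ has tag $\operatorname{name}n$ and zero guard bits, and its evaluation arms $n$ if $n\in K$. Its payload depends only on $n$ and the exogenous variables. This holds whether or not any atoms are true, because the payload of an input with a constant tag is never read.

Pinned cells have zero odd and even bits. So an atom with cell $n$ in $\mathbf C$ holds exactly when $h_n=0$, and all other atoms hold surely. In particular, $\delta$ holds exactly when $h$ vanishes at the pinned cells of $\mathbf C$ that are not targets.

The contribution of each cell is forwarded to exactly one pinned cell, and each $\rho_j$ is contributed twice. Hence

$$\sum_{n\text{ pinned in }\mathbf C}h_n=\theta.\tag{6}$$

Suppose $\theta=0$. The vector of main bits at the pinned cells of $\mathbf C$ is a linear function of the tree bits and the $\rho_j$, so it is uniform on a linear subspace. Thus $P(\delta)>0$. Given $\delta$, this vector is uniform on a subspace of the vectors that are supported on the $r$ targets and have sum zero. That subspace has at most $2^{r-1}$ elements, so $\psi\ge2^{1-r}$.

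Suppose $\theta=1$. By (6), $\Gamma$ is impossible. With positive probability, all tree bits are $0$ and all $\rho_j$ are $1$. The contributions then cancel at every cell except $n_l$, so $h$ vanishes except at that target, and $\delta$ holds. Thus $P(\delta)>0$ and $\psi=0$.

**Adding noise.** Probabilities of events are polynomial in $\varepsilon$ and affine in $p$. Given $\zeta>0$, choose $\varepsilon>0$ so small that $P(\delta)>0$ for $p\in\{0,1\}$, that $\psi\ge2^{1-r}-\zeta$ for $p=0$, and that $\psi\le\zeta$ for $p=1$. By Lemma 4, the models with $p\in[0,1]$ are admissible and have the same data. Since $\psi$ is continuous in $p$, it takes every value in $[\zeta,2^{1-r}-\zeta]$. This proves Lemma 6.

If $\delta$ is empty, every pinned cell is a target, so every block has between $1$ and $k$ targets. The second statement of Theorem 1 follows. ∎

## Appendix B: Proof of Lemma 7

Let $\mathbf B$ be the unshared block of $\delta$ and $\mathbf S$ its unresolved district. We specify a masked model for $(\delta,\mathbf S)$. The relations $\operatorname{succ}$ and $\Rightarrow$ refer to $\delta$ unless stated otherwise.

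**Tags.** The tags are the constants, the free $\delta$-cells, a new *marked* copy $\bar n$ of each free $\Gamma$-cell $n$, and $\bot$. Put $\bar c=c$ for constants. Each variable $V$ has two tables.

- Table 0 sends $\mathbf a$ to $\operatorname{name}_\delta f_V(\mathbf a)$ whenever $f_V(\mathbf a)$ is a $\delta$-cell.
- Table 1 sends $\bar{\mathbf a}$ to $\overline{\operatorname{name}_\Gamma f_V(\mathbf a)}$ whenever $f_V(\mathbf a)$ is a $\Gamma$-cell.

Both tables return $\bot$ on all other rows. In particular, $\bot$ propagates from an input to the output.

**Coins.** Each $V\in\mathbf B$ has a private auxiliary bit $\sigma_V$. Each bidirected edge $e$ with an endpoint in $\mathbf B$ carries a fair auxiliary bit $\sigma_e$. We call these bits *coins*. For $V\notin\mathbf B$, let $\sigma_V$ denote the constant $1$.

A variable $V$ computes the tag $\bot$ if some coin on an incident edge differs from $\sigma_V$. Otherwise it uses table $\sigma_V$.

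In each copy of the guards, let $\beta_{V^*}$ be the coin on $V^*\leftrightarrow\operatorname{nb}(V^*)$. This coin exists because $\operatorname{nb}(V^*)\in\mathbf S$. All other $\beta_V$ are zero.

List the links $U_j\Rightarrow V_j$ of $\mathbf B$, for $1\le j\le J$, with their tails in nondecreasing topological order. Fix any $V_0\in\mathbf B$ and define the integer

$$\kappa(\sigma)=\sigma_{V_0}+\sum_{j=1}^J2^{J+1-j}\,(\sigma_{U_j}-\sigma_{V_j}).\tag{7}$$

For $0<\eta<1$, give $\sigma=(\sigma_V)_{V\in\mathbf B}$ the law $\eta^{\kappa(\sigma)}/Z$, where $Z$ is the normalizing constant. Since $\kappa$ is linear, these coins are independent.

**Payloads.** If $V\in\mathbf B$, $\sigma_V=0$, and the input tags are the arguments of a $\delta$-cell $n$, the main bit is

$$h_n=\xi_n\,\mathbb 1[n\text{ is armed}]+\sum_{a:\operatorname{succ}(a)=n}h_a,$$

with the conventions of Appendix A. All other payload bits are zero.

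In Steps 1–4 we take $\varepsilon=0$.

**Step 1. If all coins are 1, then $\Gamma$ holds.**

Every variable uses table 1, and all payloads vanish. In each copy of the guards, $R_{V^*}=1$ cancels the constant in (4). This bit occurs in no other guard equation, because $\operatorname{nb}(V^*)\in\mathbf S$. By induction, every subterm $t$ of $\Gamma$ evaluates to $(\overline{\operatorname{name}_\Gamma t},0,0)$. So all atoms hold.

**Step 2. If all coins are 0, then $\delta$ fails when $\theta=1$, and holds when $\theta$ and all tree bits are 0.**

All bits $R$ vanish. By (3), every $\delta$-cell evaluates with zero guard bits.

Let $n$ be a $\delta$-cell outside $\mathbf B$. Its sort has no bidirected edge to $\mathbf B$, so it uses table 1, and its free arguments also lie outside $\mathbf B$. By induction and Lemma 5, its tag is $\overline{\nu(\operatorname{name}_\delta n)}$. Its payload is zero. Hence the pinned cells outside $\mathbf B$ take their pins.

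By induction, a $\delta$-cell $n$ of $\mathbf B$ has tag $\operatorname{name}_\delta n$, and every cell of $K$ is armed. The main bits of the pinned cells of $\mathbf B$ therefore sum to $\theta$. They all vanish if $\theta$ and the tree bits do. Lemma 1 gives the claim.

**Step 3. If all coins are 0, then $\Gamma$ fails.**

Suppose that $\Gamma$ holds. We show that $\mathbf B$ is shared.

No subterm of $\Gamma$ has tag $\bot$, since that tag would propagate to an atom. A variable outside $\mathbf B$ with a bidirected edge to $\mathbf B$ returns $\bot$ on every row. So no such variable belongs to $\mathbf V(\Gamma)$.

Let $t$ be an application in $\Gamma$, of sort $V$ and with $\Gamma$-cell $n$. We prove the following by induction on $V$.

- (a) If $V\notin\mathbf B$, then $n$ has no free argument with sort in $\mathbf B$, and $t$ has tag $\overline{\operatorname{name}_\Gamma n}$.
- (b) If $V\in\mathbf B$, then the input tags of $t$ are the arguments of $n$, and the free ones have sorts in $\mathbf B$. Moreover, $n$ is a $\delta$-cell, $\pi(n)=n$, and $t$ has tag $\operatorname{name}_\delta n=\operatorname{name}_\Gamma n$.

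By the induction hypothesis, the tag of the $U$-input of $t$ is the $U$-argument of $n$, marked exactly when that argument is free and $U\notin\mathbf B$.

If $V\notin\mathbf B$, this row is listed in table 1, because the tag of $t$ is not $\bot$. So it contains no unmarked cell, and (a) follows.

If $V\in\mathbf B$, the row is listed in table 0. So it contains no marked cell, $n$ is a $\delta$-cell, and $t$ has tag $\operatorname{name}_\delta n$. By the induction hypothesis, each free argument $a$ of $n$ satisfies $\nu(a)=\operatorname{name}_\Gamma\pi(a)=a$. Hence $\pi(n)=n$. If $n$ is pinned in $\delta$, it has the same pin in $\Gamma$ by Lemma 5. If $n$ is pinned to $c$ in $\Gamma$, then $t$ evaluates to $c$ by Lemma 1, so $\operatorname{name}_\delta n=c$. The two names therefore agree, which proves (b).

Conversely, let $n'$ be a $\delta$-cell of $\mathbf B$, say the $\delta$-cell of the subterm $t$. Since $\delta$ holds, Lemma 1 shows that the inputs of $t$ have the same values as the arguments of $n'$. By the computation in Step 2, their tags are those arguments. By (b), $n'$ is also the $\Gamma$-cell of $t$.

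Thus the variables of $\mathbf B$ have the same cells and pins in both events, and no link $\leftrightarrow$ or $\Rightarrow$ of $\Gamma$ joins $\mathbf B$ to the rest of $\mathbf V(\Gamma)$. So $\mathbf B$ is shared, contrary to the hypothesis.

**Step 4. If $\delta$ holds and the coins are not all equal, then $\kappa(\sigma)\ge2$.**

No $\delta$-cell has tag $\bot$, since that tag would propagate along $\operatorname{succ}$ to a pinned cell. Every variable of $\mathbf B$ has a $\delta$-cell, so its coin agrees with all coins on its incident edges. It follows that $\sigma$ is not constant on $\mathbf B$, although it is constant across the bidirected edges within $\mathbf B$. As $\mathbf B$ is connected, there is a least $j$ with $\sigma_{U_j}\ne\sigma_{V_j}$.

Every link on a directed $\Rightarrow$-path ending at $U_j$ precedes link $j$ in the list. So all variables on such paths have the same coin as $U_j$. If that coin were $0$, they would all use table 0, and each free $\delta$-cell of sort $U_j$ would have itself, unmarked, as its tag. The variable $V_j$ would use table 1 and return $\bot$ at a $\delta$-cell with such an argument, which is impossible.

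Hence $\sigma_{U_j}=1$ and $\sigma_{V_j}=0$, and

$$\kappa(\sigma)\ge2^{J+1-j}-\sum_{i>j}2^{J+1-i}=2.$$

**Step 5. Conclusion.**

We have $\kappa=0$ when all coins are $0$, and $\kappa=1$ when all coins are $1$. The laws of the edge coins and tree bits do not depend on $\eta$. By Steps 1–4, there are constants $C_1,C_2>0$, independent of $\eta$, such that for $\varepsilon=0$

$$\begin{aligned}
p=0:&\qquad Z\,P(\delta\wedge\neg\gamma)\ge C_1, & Z\,P(\Gamma)&\le C_2\,\eta,\\
p=1:&\qquad Z\,P(\delta\wedge\neg\gamma)\le C_2\,\eta^2, & Z\,P(\Gamma)&\ge C_1\,\eta.
\end{aligned}$$

So $P(\delta)>0$ in both cases. As $\eta\to0$, the query tends to $0$ for $p=0$ and to $1$ for $p=1$.

Given $\zeta>0$, first choose $\eta$ and then $\varepsilon>0$ so small that $P(\delta)$ stays positive in both cases, $\psi\le\zeta$ for $p=0$, and $\psi\ge1-\zeta$ for $p=1$. By Lemma 4, the models with $p\in[0,1]$ are admissible and have the same data. By continuity in $p$, the query takes every value in $[\zeta,1-\zeta]$. ∎
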